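# Non-extreme correlation matrices, synchronous games, and the limits of Clifford rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $N\times N$ correlation matrix has a factorization by Hermitian involutions of size $2^{O(\sqrt N)}$. At an extreme point of the elliptope the involutions satisfy the Clifford relations, and their least size is determined by the rank. We ask what factorizations look like at the other points, and show that they simulate arbitrary synchronous nonlocal games in all dimensions up to $2^{\Omega(\sqrt N)}$. As a consequence, it is NEXP-hard to distinguish correlation matrices with a factorization of size $2^{N^\varepsilon}$ from those that require size $2^{\Omega(\sqrt N)}$. The same holds for the cpsd-rank of the associated matrices, and for the dimension needed to play a two-player XOR game optimally. We also show that it is undecidable whether a rational correlation matrix forces all its factorizations to be direct sums of Clifford factorizations.

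## 1 Introduction

The *elliptope* $\mathcal E_N$ is the set of $N\times N$ *correlation matrices*, that is, real positive semidefinite matrices with unit diagonal. By an *involution* we mean a Hermitian matrix whose square is $I$. A *factorization* of $E\in\mathcal E_N$ of size $D$ consists of $D\times D$ involutions $X_1,\dots,X_N$ and a positive definite matrix $K$ commuting with them, such that
$$E=\mathrm{Gram}(KX_1,\dots,KX_N).$$
This is a matrix factorization of $\left(\begin{smallmatrix}E&E\\E&E\end{smallmatrix}\right)$ in the sense of Prakash and Varvitsiotis [PV]. We write $d(E)$ for the least size of a factorization.

Two other parameters are closely related to $d(E)$. Let $P_E$ be the $2N\times2N$ matrix with entries $(1+\sigma\tau E_{ij})/4$, indexed by $(i,\sigma),(j,\tau)\in[N]\times\{\pm1\}$. Its *cpsd-rank* is the least size of positive semidefinite matrices with Gram matrix $P_E$. Next, consider the XOR game whose cost matrix is the orthogonal projection onto the range of $E$. Let $d_{\rm XOR}(E)$ be the least local dimension of an optimal strategy for this game. By Lemma 1.5 below,
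$$d_{\rm XOR}(E)\le d(E)\le \text{cpsd-rank}(P_E)\le 2d(E).\tag{1}$$

For extreme points, factorizations are completely understood.

**Theorem 1.1** ([Ts, PV]). *Let $E$ be an extreme point of $\mathcal E_N$ of rank $r$. Every factorization of $E$ satisfies $X_iX_j+X_jX_i=2E_{ij}I$, and $d(E)=2^{\lfloor r/2\rfloor}$.*

This is the source of the matrices with cpsd-rank $2^{\Omega(\sqrt N)}$ in [PSVW, GLL, PV]. Extreme points have rank at most $\sqrt{2N}$, so Carathéodory's theorem also gives
$$d(E)\le N^2\,2^{\sqrt{N/2}}\quad\text{for all }E\in\mathcal E_N.\tag{2}$$

We ask how much of Theorem 1.1 survives without extremality. Can the size of a factorization still be estimated from the matrix? Can one recognize the matrices that force the Clifford relations? The second question must allow direct sums. We say that $X_1,\dots,X_N$ are *of Clifford type* if every anticommutator $X_iX_j+X_jX_i$ commutes with every $X_l$. Equivalently, the family is a direct sum of families with scalar anticommutators. Extremality is not necessary for this: any two involutions are of Clifford type.

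**Main technical result.** A *synchronous game* $\mathcal G$ is given by finite sets of questions and answers and a table of forbidden tuples $(x,a,y,b)$. Its *size* $s\ge2$ is the length of this description. Let $\delta(\mathcal G)$ be the least $d\geq 1$ for which there are $d\times d$ projections $P^x_a$ with
$$\sum_aP^x_a=I\ \text{ for all }x,\qquad P^x_aP^y_b=0\ \text{ for all forbidden }(x,a,y,b).$$
If there is no such $d$, put $\delta(\mathcal G)=\infty$. Thus $\delta(\mathcal G)$ is the least dimension of a perfect strategy. No computable function of $s$ bounds its finite values [Sl2], so (2) prevents correlation matrices from reproducing it in general. We show that this is essentially the only obstruction.

**Theorem 1.2.** *There is an integer $C$ with the following property. Given a synchronous game $\mathcal G$ of size $s$ and an integer $m\ge s^C$, one can compute in time polynomial in $m$ a rational matrix $E\in\mathcal E_N$, with $N=Cm^4$, such that*
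$$\min\big\{\delta(\mathcal G),\,2^{m^2/8}\big\}\ \le\ d_{\rm XOR}(E)\ \le\ d(E)\ \le\ m^3\,\delta(\mathcal G).$$

By (2), the cutoff $2^{m^2/8}=2^{\Omega(\sqrt N)}$ is optimal up to the constant in the exponent. In Section 3 we use this theorem to answer the first question.

**Theorem 1.3.** *Let $f(E)$ be any one of $d_{\rm XOR}(E)$, $d(E)$ and $\text{cpsd-rank}(P_E)$. There is a constant $c>0$ such that, for explicitly given rational $E\in\mathcal E_N$:*

*(i) it is NP-hard to distinguish $f(E)\le N$ from $f(E)\ge2^{c\sqrt N}$;*

*(ii) for each $0<\varepsilon<1/2$, it is NEXP-hard to distinguish $f(E)\le2^{N^\varepsilon}$ from $f(E)\ge2^{c\sqrt N}$.*

Since $\mathrm P\neq\mathrm{NEXP}$, it follows unconditionally that no polynomial-time algorithm approximates $\log_2f(E)$ within a factor $N^{1/2-\varepsilon}$, although this number is always $O(\sqrt N)$. In Section 4 we answer the second question.

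**Theorem 1.4.** *It is undecidable whether every factorization of a given rational correlation matrix is of Clifford type.*

**Related work from quantum information theory.** The quantum value of a two-player XOR game is given by a semidefinite program, and is attained with $O(\sqrt N)$ ebits when there are $N$ questions [Ts]. Slofstra [Sl1] identified optimal strategies with representations of a finitely presented *solution algebra*. He showed that the least entanglement of an optimal strategy is the logarithm of the least dimension, and that Clifford strategies need not attain it [Sl1, Corollary 2.4 and Proposition 2.9]. Theorem 1.3 shows that this least entanglement is NEXP-hard to approximate.

Cleve, Culf and Taller [CCT] recently proved that approximating the value becomes RE-hard if the winning condition may also depend on a single player's answer. In terms of matrices, this amounts to adding the constraint $X_1=I$. No XOR game can impose that constraint, and the main task here is to do without it. We recover it on a different Hilbert space, by letting anticommutators act on matrices through commutators (Lemma 2.2).

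**Further related work and open problems.** NP-hardness is known for deciding exactness of the max-cut relaxation [DP], for completing correlation matrices under a rank constraint [ELV], and for finding smallest quantum models of general data [St]. We know of no earlier exponential gap, or hardness beyond NP, for the dimension of optimal strategies of two-player XOR games.

Our results concern exact factorizations, and we leave a robust version of Theorem 1.2 open. We also do not know whether deciding $d(E)\le D$, with $D$ written in binary, belongs to NEXP.

### 1.1 Preliminaries

**Linear algebra.** We write $\mathcal M_D$ for the complex $D\times D$ matrices, with inner product $\langle X,Y\rangle=\mathrm{Tr}(XY^*)$, and $\mathcal H_D$ for the Hermitian ones. For a real or complex inner product space $U$, the real space of self-adjoint operators on $U$ is $\mathcal H(U)$. Projections are orthogonal. Commutators and anticommutators satisfy
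$$[\{A,B\},C]+[\{B,C\},A]+[\{C,A\},B]=0.\tag{3}$$

**Clifford algebras.** A nonzero space carrying $r$ pairwise anticommuting involutions has dimension at least $2^{\lfloor r/2\rfloor}$.

**XOR games.** An XOR game is given by a real cost matrix $G$, whose normalization is irrelevant here. A strategy of local dimension $D$ consists of a unit vector $\chi\in\mathbb C^D\otimes\mathbb C^D$ and Hermitian contractions $A_i,B_j$. It is optimal if it maximizes $\sum_{i,j}G_{ij}\,\chi^*(A_i\otimes B_j)\chi$ among strategies of all dimensions. The next lemma adapts arguments from [Sl1] and [PV]. Its proof is in the Appendix.

**Lemma 1.5.** *For $E\in\mathcal E_N$, the number $d_{\rm XOR}(E)$ is the least size of involutions $X_1,\dots,X_N$ with $\sum_i\lambda_iX_i=0$ for all $\lambda\in\ker E$. Moreover, (1) holds.*

**Quantum colourings.** A *quantum 3-colouring* of a graph consists of projections $P^v_1,P^v_2,P^v_3$ summing to $I$ at each vertex $v$, with $P^v_iP^{v'}_i=0$ for every edge $vv'$ and colour $i$. We use the following theorem of Harris, which builds on work of Ji [Ji].

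**Theorem 1.6** ([Ha, Theorems 4.5 and 4.6]). *From a synchronous game $\mathcal G$ one can construct in polynomial time a graph whose least quantum 3-colouring has dimension $\delta(\mathcal G)$. If $\delta(\mathcal G)=\infty$, the graph has no finite-dimensional quantum 3-colouring.*

Harris states this as a weak $*$-equivalence. By [Ha, Definition 2.2], this turns a solution of either problem in $\mathcal M_d$ into a solution of the other in a nonzero subalgebra of $\mathcal M_d$, so the least dimensions agree. His assumption of at least two questions and three answers is met by duplicating questions or answers.

## 2 Correlation matrices, systems of projections, and amplifications

### 2.1 Systems of projections

It is convenient to describe correlation matrices without coordinates.

**Definition 2.1.** A *system* $\mathcal S=(W,\mathbf 1,\mathcal P)$ consists of a Euclidean space $W$, a unit vector $\mathbf 1\in W$, and a finite spanning set $\mathcal P$. We require that $\mathcal P$ contains $0$, that it is closed under $p\mapsto\bar p:=\mathbf 1-p$, and that each $u_p:=\mathbf 1-2p$ is a unit vector. Put $E(\mathcal S)=\mathrm{Gram}(u_p:p\in\mathcal P)$.

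A *representation* of dimension $D\geq1$ is a linear map $\phi:W\to\mathcal H_D$ sending every $u_p$ to an involution. It is *unital* if $\phi(\mathbf 1)=I$. It is *isometric* if some positive definite $K$ commuting with $\phi(W)$ satisfies $\mathrm{Tr}(K^2\phi(w)\phi(w'))=\langle w,w'\rangle$ for all $w,w'$.

The factorizations of $E(\mathcal S)$ correspond to the isometric representations. By Lemma 1.5, $d_{\rm XOR}(E(\mathcal S))$ is the least dimension of any representation.

A unital representation sends $\mathcal P$ to projections. For a general representation $\phi$, define the linear map
$$\psi(w)=\tfrac12\{\phi(\mathbf 1),\phi(w)\},$$
so that $\psi(\mathbf 1)=I$. Call $w\in W$ *good* if $\phi(w)^2=\psi(w)$. Since
$$\phi(\mathbf 1-2w)^2=I-4\psi(w)+4\phi(w)^2,$$
all elements of $\mathcal P$ are good. If $w$, $w'$ and $w+w'$ are good, then
$$\{\phi(w),\phi(w')\}=0,\qquad[\psi(w),\phi(w')]=0,\qquad[\psi(w),\psi(w')]=0.\tag{4}$$
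The first identity follows by expanding $\phi(w+w')^2$, and it implies the other two.

### 2.2 Amplifications

Let $\mathcal S$ be a system and let $U$ be an inner product space of dimension $k$. Give $\mathcal H(U)$ the inner product $\mathrm{Tr}(ab)/k$. An element of $\mathcal H(U)\otimes W$ is *admissible* if it has the form
$$a\otimes p+b\otimes q,$$
where $a,b$ are projections, $p,q\in\mathcal P$, and either $ab=0$ or $q=\bar p$.

The condition $\|u_p\|=1$ says that $\langle p,\bar p\rangle=0$. It follows that $I\otimes\mathbf 1-2w$ is a unit vector for every admissible $w$. Hence any finite set of admissible elements defines a system on the space it spans together with $I\otimes\mathbf 1$, once we add $0$ and all complements. We call such a system an *amplification* of $\mathcal S$ over $U$.

If $\pi$ is a unital isometric representation of $\mathcal S$ of dimension $d$, then $\mathrm{id}\otimes\pi$ sends admissible elements to projections. It is therefore a unital isometric representation of the amplification, of dimension $kd$.

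The next lemma goes in the opposite direction and does not assume that $\phi$ is unital. Its final step is the familiar passage from a synchronous strategy to a representation, as in [PSSTW].

**Lemma 2.2.** *Let $\phi$ be a $D$-dimensional representation of an amplification of $\mathcal S$. Let $a,b,c,c'$ be projections on $U$ with $ab=cc'=0$ and $a+b=c+c'$. Suppose that all admissible elements formed from these four projections are good, and that*
$$[\psi(a\otimes\mathbf 1),\phi(c\otimes\mathbf 1)]\ne0.$$
*Then $\mathcal S$ has a unital representation of dimension at most $D$.*

*Proof.* For $w\in W$, define self-adjoint operators on the Hilbert space $\mathcal M_D$ by
$$L_w=[\psi(a\otimes w),\,\cdot\,],\qquad R_w=-[\psi(b\otimes w),\,\cdot\,].$$
Apply (4) to $a\otimes p+b\otimes q$ and to $a\otimes p+a\otimes\bar p$. This shows that every $L_w$ commutes with every $R_{w'}$, and that $L_p$ commutes with $L_{\bar p}$. Hence $L_{\mathbf 1}=L_p+L_{\bar p}$ commutes with all $L_w$ and $R_w$.

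Put $\xi_p=\phi(c\otimes p)$ and $\xi=\xi_{\mathbf 1}=\xi_p+\xi_{\bar p}$. By (4) we have $L_p\xi_{\bar p}=R_p\xi_{\bar p}=0$. Since $a+b=c+c'$, we also have
$$(L_p-R_p)\xi_p=[\psi(c\otimes p)+\psi(c'\otimes p),\,\phi(c\otimes p)]=0.$$
Therefore
$$L_w\xi=R_w\xi\quad(w\in W),\qquad L_pL_{\bar p}\,\xi=0\quad(p\in\mathcal P).\tag{5}$$

By assumption $L_{\mathbf 1}\xi\neq0$. So $\xi$ has a nonzero component $\eta$ in an eigenspace of $L_{\mathbf 1}$ with eigenvalue $t\ne0$, and $\eta$ also satisfies (5). Let $\mathcal K$ be the span of the vectors $R_{w_1}\cdots R_{w_j}\eta$ with $j\ge0$. It is invariant under each $L_w$, because
$$L_wR_{w_1}\cdots R_{w_j}\eta=R_{w_1}\cdots R_{w_j}R_w\eta.$$
On $\mathcal K$ we have $L_{\mathbf 1}=tI$ and $L_pL_{\bar p}=0$. Thus $\pi(w)=t^{-1}L_w|_{\mathcal K}$ is a unital representation of $\mathcal S$.

Let $\mathcal A$ be the $*$-algebra generated by $\pi(W)$. It commutes with the operators $R_w|_{\mathcal K}$, so the map $A\mapsto A\eta$ is injective on $\mathcal A$. Hence $\dim\mathcal A\le D^2$. A simple summand of $\mathcal A$ is therefore isomorphic to $\mathcal M_d$ with $d\le D$, and projecting onto it gives the required representation. ∎

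### 2.3 The system of a synchronous game

We must write down a correlation matrix without knowing a strategy for $\mathcal G$. To do so, we hide the unknown inner products using a random permutation of colours and random signs. This idea comes from zero-knowledge proofs; compare [Ha, MS].

**Lemma 2.3.** *From a synchronous game $\mathcal G$ one can compute in polynomial time a system $\mathcal S$, with $E(\mathcal S)$ rational and $n:=|\mathcal P|$, such that:*

*(i) every unital representation of $\mathcal S$ has dimension at least $\delta(\mathcal G)$;*

*(ii) if $\delta(\mathcal G)<\infty$, then $\mathcal S$ has a unital isometric representation of dimension at most $n^2\delta(\mathcal G)$.*

*Proof.* Take the graph of Theorem 1.6 and delete any isolated vertices. With $v$ ranging over vertices and $e$ over edges, form the orthogonal sum
$$W=\mathbb R\mathbf 1\oplus\bigoplus_vW_v\oplus\bigoplus_eW_e\oplus\bigoplus_{v\in e}W_{ve}.$$
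Here $W_v$ and $W_{ve}$ are copies of the space of real functions of a uniformly random colour of $v$. For $e=vv'$, the space $W_e$ consists of the functions $f(i)+g(j)$ of a uniformly random pair $(i,j)$ of distinct colours for $v$ and $v'$. Inner products are expectations of products.

Write $r_vf$, $r_ef$ and $r_{ve}f$ for the copies of a function $f$ in these spaces, omitting $f$ when $f=1$. Let $z_{vi}$ equal $-1$ when $v$ has colour $i$, and $1$ otherwise. Consider the following unit vectors, where $v\in e$, $z=z_{vi}$, $\alpha,\beta\in\{0,1\}$ and $\sigma,\tau\in\{\pm1\}$:

- (a) $\mathbf 1$, $\ r_vz^\alpha$, $\ r_ez^\alpha$ and $r_{ve}z^\alpha$;
- (b) $\frac12\big(\mathbf 1-\sigma r_vz^\alpha-\tau r_ez^\beta-\sigma\tau r_{ve}z^{\alpha+\beta}\big)$;
- (c) $r_e(z_{vi}+z_{v'i}-1)$, for $e=vv'$.

Let $\mathcal P$ consist of all $(\mathbf 1\pm u)/2$ with $u$ in this list.

(i) Let $\pi$ be a unital representation. Fix $v\in e$ and $z=z_{vi}$, and put $A_\alpha=\pi(r_vz^\alpha)$, $B_\alpha=\pi(r_ez^\alpha)$ and $C_\alpha=\pi(r_{ve}z^\alpha)$, with indices modulo 2. By (b), the four matrices
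$$\tfrac14(I+\sigma A_\alpha+\tau B_\beta+\sigma\tau C_{\alpha+\beta})$$
are projections. They sum to $I$, so they are mutually orthogonal. This gives $A_\alpha B_\beta=C_{\alpha+\beta}$. Hence $A_0B_0=A_1B_1$ and $A_0B_1=A_1B_0$, so
$$Z_{vi}:=A_1A_0=B_1B_0=B_0B_1.$$
Thus $Z_{vi}$ is an involution which commutes with $\pi(r_e)$ and does not depend on $e$.

Since $\sum_iz_{vi}=1$, we have $\sum_iZ_{vi}=A_0^2=I$. So the projections $P^v_i=(I-Z_{vi})/2$ sum to $I$. For $e=vv'$, the matrix
$$I-2(P^v_i+P^{v'}_i)=\pi(r_e)\,\pi\big(r_e(z_{vi}+z_{v'i}-1)\big)$$
is a product of commuting involutions, by (c). Therefore $P^v_i+P^{v'}_i$ is a projection, and $P^v_iP^{v'}_i=0$. We have obtained a quantum 3-colouring of the same dimension as $\pi$.

(ii) Take a quantum 3-colouring $P$ of dimension $d=\delta(\mathcal G)$. For a function $f$ of the colour of $v$, put $f(P)=\sum_if(i)P^v_i$. Extend this additively to $W_e$. The extension is well defined, since $f(i)+g(j)=0$ for all $i\ne j$ forces $f=-g$ to be constant. For any signs $\epsilon_v,\epsilon_e$, the formulas
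$$\pi(\mathbf 1)=I,\quad\pi(r_vf)=\epsilon_vf(P),\quad\pi(r_ef)=\epsilon_ef(P),\quad\pi(r_{ve}f)=\epsilon_v\epsilon_ef(P)$$
define a unital representation.

Average the form $\frac1d\mathrm{Tr}(\pi(w)\pi(w'))$ over all signs and all permutations of the three colours. The signs make distinct summands of $W$ orthogonal. For each edge, $\frac1d\mathrm{Tr}(P^v_iP^{v'}_j)$ is a probability distribution on pairs $i\ne j$, and the permutations make it uniform. So the average is the inner product of $W$.

By Carathéodory's theorem, this inner product is a convex combination of at most $n^2$ of the forms, with positive weights $\mu_j$. The direct sum of the corresponding representations is isometric, with $K=\bigoplus_j\sqrt{\mu_j/d}\,I$. ∎

### 2.4 Proof of the main technical result

We now build an amplification in which the vanishing of the commutators in Lemma 2.2 forces a large Clifford algebra. To keep $N$ quadratic in the rank of that algebra, we use Reed–Solomon codes in a two-level arrangement resembling the wide trail construction of [DR].

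**Two bases in general position.** Let $m\ge2$, and let $U_0$ be the space of real polynomials of degree less than $m$. Let $T_0$ and $T_1$ be the even and odd elements of $\{0,\dots,2m-1\}$. The finite difference of order $2m-1$ annihilates $fg$ for $f,g\in U_0$. We may therefore define
$$\langle f,g\rangle=\sum_{x\in T_0}\binom{2m-1}{x}f(x)g(x)=\sum_{x\in T_1}\binom{2m-1}{x}f(x)g(x).$$
For $x\in T_\alpha$, let $\ell_x\in U_0$ equal $1$ at $x$ and $0$ on the rest of $T_\alpha$. Each family $\{\ell_x\}_{x\in T_\alpha}$ is an orthogonal basis. Moreover, $\langle\ell_x,g\rangle$ is a nonzero multiple of $g(x)$, so
$$\text{any }m\text{ of the }2m\text{ vectors }\ell_x\text{ span }U_0.\tag{6}$$

**The amplification.** Put $U=U_0\otimes U_0$, and let $e_{xy}$ be the projection onto $\ell_x\otimes\ell_y$. These projections form a $2m\times2m$ array. The array splits into four resolutions of the identity,
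$$\mathcal B_{\alpha\beta}=\{e_{xy}:x\in T_\alpha,\ y\in T_\beta\}.$$

A *line* is a row or column of the array. The ranges of its members span an $m$-dimensional subspace $V\subseteq U$. Each line splits by parity into two *halves*, and each half is an orthogonal decomposition of $V$.

Two members of a half, with defining vectors $f$ and $g$, span a *coordinate plane*. In each coordinate plane we *mark* the projections onto $f,f+g,\dots,f+4g$ and onto their orthogonal complements in that plane. The marked projections in the planes of one half span $\mathcal H(V)$.

Let $\mathcal S_m$ be the amplification of $\mathcal S$ over $U$ defined by the following elements:

- (A) $(e+e')\otimes\mathbf 1$, for orthogonal members $e,e'$ of the array;
- (B) $(e+c)\otimes\mathbf 1$, where $e$ belongs to a half and $c$ is marked in the plane of two other members of that half;
- (C) all admissible elements formed from the marked projections of a single coordinate plane.

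There are $O(m^3)$ coordinate planes, so this list has $O(m^4+m^3|\mathcal P|^2)$ elements.

**Lemma 2.4.** *Suppose that $\mathcal S_m$ has a representation of dimension $D$, and that $\mathcal S$ has no unital representation of dimension at most $D$. Then $D\ge2^{m^2/8}$.*

*Proof.* Let $\phi$ be the representation. We abbreviate $\phi(a\otimes\mathbf 1)$ and $\psi(a\otimes\mathbf 1)$ to $\phi(a)$ and $\psi(a)$.

*Step 1. If $x\equiv x'$ or $y\equiv y'$ modulo 2, then $\psi(e_{xy})$ and $\psi(e_{x'y'})$ commute.*

Let $e$ belong to a half of a line with subspace $V$, and let $c$ be marked in a plane of this half. If $e$ is one of the two members spanning the plane, then $[\psi(e),\phi(c)]=0$ by (C) and Lemma 2.2. Otherwise, the same identity follows from (B) and (4).

Hence $\psi(e)$ commutes with $\phi(\mathcal H(V))$. In particular, it commutes with $\psi(e')=\phi(e')^2$ for every $e'$ on the line. Two projections as in the claim either lie on a common line or are orthogonal. In the second case, (A) and (4) apply.

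*Step 2. Fix a line and a vector $\zeta\in\mathbb C^D$. Among the $2m$ numbers $\zeta^*\psi(e)\zeta$, with $e$ on the line, either all vanish or at least $m+1$ are positive.*

The rank-one projections in a coordinate plane form a circle. The map $a\mapsto\phi(a)^2-\psi(a)$ has degree at most two and vanishes at five points of this circle. It therefore vanishes on the whole circle, and $\psi(a)\succeq0$ there.

Choose $\Omega\in\mathcal H(V)$ with $\zeta^*\psi(a)\zeta=\mathrm{Tr}(\Omega a)$ for all $a\in\mathcal H(V)$. In the basis given by either half, every $2\times2$ principal submatrix of $\Omega$ is positive semidefinite. So $\mathrm{Tr}(\Omega e)\ge0$, and equality implies $\Omega e=0$. If equality holds for $m$ members of the line, then $\Omega=0$ by (6).

*Step 3. There is a large Clifford algebra.*

By Step 1, the matrices in $\psi(\mathcal B_{00}\cup\mathcal B_{10})$ have a common eigenvector $\zeta$. Those in $\psi(\mathcal B_{00})$ sum to $I$, so one of them, say $\psi(e_{x_0y_0})$, has a positive eigenvalue on $\zeta$. Apply Step 2 to the line $y=y_0$. We obtain a parity $\alpha$ and a set $J\subseteq T_\alpha$, with $|J|\ge(m+1)/2$, such that $\psi(e_{xy_0})$ has a positive eigenvalue on $\zeta$ for all $x\in J$.

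By Step 1 again, the joint eigenspace of $\psi(\mathcal B_{\alpha0})$ containing $\zeta$ contains a common eigenvector $\zeta'$ of $\psi(\mathcal B_{\alpha0}\cup\mathcal B_{\alpha1})$. Apply Step 2 to $\zeta'$ and the lines indexed by $x\in J$. At least $(m+1)^2/2$ of these matrices have positive eigenvalues on $\zeta'$. So one resolution $\mathcal B=\mathcal B_{\alpha\beta}$ contains $r\ge(m+1)^2/4$ projections $e$ for which $\psi(e)$ has a positive eigenvalue on $\zeta'$.

By (A) and (4), the corresponding $r$ matrices $\phi(e)$ anticommute. They preserve the joint eigenspace of $\psi(\mathcal B)$ containing $\zeta'$, and their squares are positive scalars on it. Hence $D\ge2^{\lfloor r/2\rfloor}\ge2^{m^2/8}$. ∎

*Proof of Theorem 1.2.* Let $\mathcal S$ and $n$ be given by Lemma 2.3. For $C$ large enough, $m\ge s^C$ implies $m\ge n^2$, and $E=E(\mathcal S_m)$ has at most $Cm^4$ rows. Repeating Gram vectors changes neither $d$ nor $d_{\rm XOR}$, so we may take $N=Cm^4$. All the inner products involved are rational and can be computed in time polynomial in $m$.

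The lower bound follows from Lemmas 1.5, 2.3(i) and 2.4. For the upper bound, assume $\delta(\mathcal G)<\infty$ and take $\pi$ from Lemma 2.3(ii). Then $\mathrm{id}\otimes\pi$ gives a factorization of size at most $m^2n^2\delta(\mathcal G)\le m^3\delta(\mathcal G)$. ∎

## 3 Hardness of approximating the size of a factorization

An *operator solution* of a set of Boolean constraints assigns an involution to each variable. The variables of each constraint must commute, and their joint eigenvalues must satisfy it [CM].

Suppose that each constraint is satisfiable on its own. Form a synchronous game whose questions are the constraints and whose answers are their satisfying assignments, repeated if necessary to equalize their number. Forbid all inconsistent pairs of assignments. Passing between involutions and their joint spectral projections shows that $\delta(\mathcal G)$ is the least dimension of an operator solution. For constraints of bounded arity, the game has polynomial size.

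We can force two variables to commute by placing them in a trivial constraint. We can force them to anticommute by placing them in different rows and columns of a Mermin–Peres square [Me]. Conversely, any two anticommuting involutions extend to a solution of this square after tensoring with $I_2$.

The next lemma is an elementary exact version of the idea that players can generate their own questions by measuring qubits, as in [NW].

**Lemma 3.1.** *For synchronous games of size $s$, it is NEXP-hard to distinguish $\delta(\mathcal G)\le2^s$ from $\delta(\mathcal G)=\infty$.*

*Proof.* We reduce from oracle-3-satisfiability, which is NEXP-complete [BFL]. An instance is a Boolean formula $\Phi(y,b_1,b_2,b_3,t_1,t_2,t_3)$, where $y$ is a string of bits, the $b_j$ are strings of equal length, and the $t_j$ are bits. The question is whether some Boolean function $f$ makes $\Phi(y,b_1,b_2,b_3,f(b_1),f(b_2),f(b_3))$ true for all $y,b_1,b_2,b_3$. We may add to $\Phi$ the conditions $b_j=b_l\Rightarrow t_j=t_l$.

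Let $q$ be the total length of $(y,b_1,b_2,b_3)$. Introduce variables $X_i,Z_i$ for $i\in[q]$, and variables $F_1,F_2,F_3$. Require $X_i$ and $Z_i$ to anticommute. Require all other pairs to commute, except for the pairs $X_i,F_j$ where position $i$ belongs to $b_j$. Finally, add a variable and a constraint for each gate of $\Phi$, with the $Z_i$ and $F_j$ as inputs, and require the output to be true.

If $f$ exists, take Pauli matrices on $q$ qubits for $X_i,Z_i$. Let $F_j$ act diagonally by $(-1)^{f(b_j)}$, and let the gate variables act diagonally by their values. With one extra qubit for the Mermin–Peres squares, this is a solution of dimension $2^{q+1}\le2^s$.

Conversely, in any finite-dimensional solution the space is $(\mathbb C^2)^{\otimes q}\otimes\mathbb C^h$, with $X_i,Z_i$ acting as Pauli matrices. The commutation relations make $F_j$ block diagonal, with a block $F_j(b_j)\in\mathcal H_h$ depending only on $b_j$. The joint eigenvalues of the $Z_i$ and $F_j$ satisfy $\Phi$.

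The blocks with $b_1=b_2=b_3=b$ show that $F_1(b)=F_2(b)=F_3(b)=:F(b)$. Since $F_1$ and $F_2$ commute, all the matrices $F(b)$ commute. Their eigenvalues on a common eigenvector define the required function $f$. ∎

*Proof of Theorem 1.3.* Put $c=1/(8\sqrt C)$. Whenever $\delta(\mathcal G)=\infty$, Theorem 1.2 and (1) give $f(E)\ge2^{c\sqrt N}$.

For (i), take a 3SAT instance and require all its variables to commute. The resulting game has $\delta(\mathcal G)=1$ if the instance is satisfiable, and $\delta(\mathcal G)=\infty$ otherwise. Take $m=s^C$. In the satisfiable case, $f(E)\le2m^3\le N$.

For (ii), take the game of Lemma 3.1 and put $m=s^{C'}$, where $C'\geq C$ is large in terms of $\varepsilon$. If $\delta(\mathcal G)\le2^s$, then $f(E)\le2m^32^s\le2^{N^\varepsilon}$. ∎

## 4 Undecidability of Clifford rigidity

To prove Theorem 1.4 we must control every anticommutator, in every dimension. For this we amplify over $\mathbb C^3$ and make all admissible elements good. We need a Hermitian form of a known fact about zero products of matrices; compare [BB]. Its proof is in the Appendix.

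**Lemma 4.1.** *Let $B:\mathcal M_3\times\mathcal M_3\to\mathcal M_D$ be complex bilinear, and suppose that it vanishes on all pairs of mutually orthogonal rank-one projections. Then $B(a,b)=\alpha(ab)+\beta(ba)$ for some linear maps $\alpha,\beta$.*

Let $\Sigma_1$ be the set of all pairs of projections in $\mathcal H_3$, and let $\Sigma_0$ be the set of those pairs with $ab=0$. Unitary matrices over $\mathbb Q(i)$ are dense in the unitary group, so pairs over $\mathbb Q(i)$ are dense in both sets. Polynomials of degree at most two form a finite-dimensional space. We can therefore fix finite sets $\Sigma_j'\subseteq\Sigma_j$ of pairs over $\mathbb Q(i)$ such that any of these polynomials that vanishes on $\Sigma'_j$ vanishes on $\Sigma_j$. These sets are chosen once, independently of any input.

For a system $\mathcal S$, let $\widehat{\mathcal S}$ be the amplification defined by
$$a\otimes p+b\otimes q\quad\big((a,b)\in\Sigma_0'\big),\qquad a\otimes p+b\otimes\bar p\quad\big((a,b)\in\Sigma_1'\big),$$
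for $p,q\in\mathcal P$. By the choice of $\Sigma'_j$, these elements span $\mathcal H_3\otimes W$, and all admissible elements are good in every representation.

**Lemma 4.2.** *If $\mathcal S$ has no unital representation, then every representation of $\widehat{\mathcal S}$ is of Clifford type.*

*Proof.* Let $\phi$ be a representation. Put $\phi_w(a)=\phi(a\otimes w)$ and $\psi_w(a)=\psi(a\otimes w)$, extended complex linearly to $a\in\mathcal M_3$. Call a matrix *central* if it commutes with the image of $\phi$. Below, $u,v,w$ range over the vectors $u_p$, which span $W$.

*Step 1. The matrices $\{\phi_u(a),\phi_u(b)\}$ are central.*

Applying (4) to spectral projections gives, for Hermitian $a,b$,
$$\phi_p(a)^2=\psi_p(a^2),\qquad\{\phi_p(a),\phi_{\bar p}(b)\}=0.\tag{7}$$
Since $u_p=\bar p-p$, polarization gives $\{\phi_u(a),\phi_u(b)\}=\psi_{\mathbf 1}(ab+ba)$. It suffices to show that $\psi_{\mathbf 1}(a)$ is central for each rank-one projection $a$.

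Let $c$ be another rank-one projection. The ranges of $a$ and $c$ lie in a common two-dimensional subspace, so Lemma 2.2 gives $[\psi_{\mathbf 1}(a),\phi_{\mathbf 1}(c)]=0$. By (7),
$$Q_p:=[\psi_{\mathbf 1}(a),\phi_p(c)]=[\phi_p(a)^2,\phi_p(c)].$$
We have $Q_p+Q_{\bar p}=0$. The two summands also anticommute, since they are cubic in two mutually anticommuting families. Thus $Q_p^2=0$. As $Q_p$ is skew-Hermitian, it vanishes. This completes Step 1.

By (4) and Lemma 4.1, there are linear maps with
$$\{\phi_u(a),\phi_v(b)\}=\alpha_{uv}(ab)+\beta_{uv}(ba).\tag{8}$$
In particular, this anticommutator vanishes when $ab=ba=0$.

*Step 2. The maps $\alpha_{uv}$ and $\beta_{uv}$ send traceless matrices to central matrices.*

Let $e_{ij}$ be the matrix units of any orthonormal basis, and write $u_{ij}=\phi_u(e_{ij})$, so that $u_{ij}^*=u_{ji}$. Let $\{i,j,l\}=\{1,2,3\}$. By (8),
$$g:=\alpha_{uv}(e_{ij})=\{u_{ih},v_{hj}\}\quad\text{for every }h\in[3].$$
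If $x\ne j$ and $y\ne i$, choose $h\notin\{x,y\}$. Then $w_{xy}$ anticommutes with $u_{ih}$ and $v_{hj}$, so it commutes with $g$.

Now use (3) with $A=u_{il}$ and $B=v_{lj}$. For $C=u_{li}$ or $C=v_{jl}$, one of $\{B,C\}$ and $\{C,A\}$ vanishes, and the other is central by Step 1. So $g$ commutes with $g^*=\{u_{li},v_{jl}\}$. The commutant of a normal matrix is closed under adjoints. Hence $g$ also commutes with $w_{xy}$ when $y\neq j$ and $x\neq i$. This covers every $w_{xy}$ except $w_{ii}$ and $w_{jj}$.

For $C=w_{ii}$, we have $\{B,C\}=0$ and $\{C,A\}=\alpha_{wu}(e_{il})$. The latter commutes with $B=v_{lj}$ by the cases already proved, so (3) gives $[g,w_{ii}]=0$. For $C=w_{jj}$, we have $\{C,A\}=0$, and $\{B,C\}=\alpha_{vw}(e_{lj})$ commutes with $A$ for the same reason.

Thus $\alpha_{uv}(e_{ij})$ is central, and so is $\beta_{uv}(e_{ij})=\alpha_{vu}(e_{ij})$. As the basis varies, the off-diagonal matrix units span the traceless matrices.

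*Step 3. All anticommutators are central.*

By (8) and Step 2, the matrix
$$\{\phi_u(a),\phi_v(b)\}-\mathrm{Tr}(ab)\,\{u_{hh},v_{hh}\}$$
is central for each $h$. Given $w_{xy}$, choose $h\notin\{x,y\}$. Then $w_{xy}$ anticommutes with $u_{hh}$ and $v_{hh}$. It therefore commutes with $\{\phi_u(a),\phi_v(b)\}$. ∎

*Proof of Theorem 1.4.* It is undecidable whether a system of linear equations modulo 2 has a finite-dimensional operator solution [Sl2, Corollary 1.4 and Theorem 3.2]. By the construction at the start of Section 3, it is undecidable whether $\delta(\mathcal G)<\infty$.

Given $\mathcal G$, take $\mathcal S$ from Lemma 2.3 and compute the rational matrix $E=E(\widehat{\mathcal S})$. If $\delta(\mathcal G)=\infty$, then every factorization of $E$ is of Clifford type, by Lemmas 2.3(i) and 4.2.

Otherwise, take $\pi$ from Lemma 2.3(ii). Then $\phi=\mathrm{id}\otimes\pi$ gives a factorization of $E$ with
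$$\{\phi(I\otimes\mathbf 1),\phi(a\otimes\mathbf 1)\}=2a\otimes I.$$
This does not commute with $\phi(b\otimes\mathbf 1)=b\otimes I$ when $ab\ne ba$. So the factorization is not of Clifford type. ∎

## References

[BB] Ž. Bajuk and M. Brešar. Two-sided zero product determined algebras. *Linear Algebra Appl.* 643, 2022.

[BFL] L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity* 1, 1991.

[CCT] R. Cleve, E. Culf and A. Taller. XOR games at full tilt: the hardness of binary nonlocal games. arXiv:2607.06876.

[CM] R. Cleve and R. Mittal. Characterization of binary constraint system games. *ICALP*, 2014.

[DP] C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. *European J. Combin.* 14, 1993.

[DR] J. Daemen and V. Rijmen. *The Design of Rijndael*. Springer, 2002.

[ELV] M. E.-Nagy, M. Laurent and A. Varvitsiotis. Complexity of the positive semidefinite matrix completion problem with a rank constraint. In *Discrete Geometry and Optimization*, Springer, 2013.

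[GLL] S. Gribling, D. de Laat and M. Laurent. Matrices with high completely positive semidefinite rank. arXiv:1605.00988.

[Ha] S. J. Harris. Universality of graph homomorphism games and the quantum coloring problem. arXiv:2305.18116.

[Ji] Z. Ji. Binary constraint system games and locally commutative reductions. arXiv:1310.3794.

[Me] N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. *Phys. Rev. Lett.* 65, 1990.

[MS] K. Mastel and W. Slofstra. Two prover perfect zero knowledge for MIP\*. *STOC*, 2024.

[NW] A. Natarajan and J. Wright. NEEXP is contained in MIP\*. *FOCS*, 2019.

[PSSTW] V. Paulsen, S. Severini, D. Stahlke, I. Todorov and A. Winter. Estimating quantum chromatic numbers. *J. Funct. Anal.* 270, 2016.

[PSVW] A. Prakash, J. Sikora, A. Varvitsiotis and Z. Wei. Completely positive semidefinite rank. arXiv:1604.07199.

[PV] A. Prakash and A. Varvitsiotis. Correlation matrices, Clifford algebras, and completely positive semidefinite rank. arXiv:1702.06305.

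[Sl1] W. Slofstra. Lower bounds on the entanglement needed to play XOR non-local games. arXiv:1007.2248.

[Sl2] W. Slofstra. The set of quantum correlations is not closed. arXiv:1703.08618.

[St] C. J. Stark. Learning optimal quantum models is NP-hard. *Phys. Rev. A* 97, 2018.

[Ts] B. S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. *J. Soviet Math.* 36, 1987.

## A Omitted proofs

### A.1 Proof of Lemma 1.5

Let $\Pi$ be the projection onto the range of $E$. Compress a strategy to the supports of its state, and choose bases so that $\chi=\sum_h\kappa_he_h\otimes e_h$ with all $\kappa_h>0$. Put $K=\mathrm{diag}(\kappa_h)$. The value of the strategy is
$$\sum_{i,j}\Pi_{ij}\langle KA_i,B_j^{\mathsf T}K\rangle.$$
The tuples $(KA_i)_i$ and $(B_j^{\mathsf T}K)_j$ have norm at most $\sqrt N$, so the value is at most $N$. Equality forces $\|KA_i\|=1$ for every $i$, and forces $(KA_i)_i$ to be fixed by $\Pi\otimes\mathrm{id}$. Since $K$ is invertible, the $A_i$ are then involutions satisfying the relations in $\ker E$.

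Conversely, involutions $X_i$ of size $D$ satisfying these relations attain the value $N$, with $K=I/\sqrt D$, $A_i=X_i$ and $B_i=X_i^{\mathsf T}$. Every factorization of $E$ supplies such involutions. This proves the first assertion and the inequality $d_{\rm XOR}(E)\le d(E)$.

Next, let positive semidefinite matrices $P^i_\pm$ have Gram matrix $P_E$. The sums $P^i_++P^i_-$ are unit vectors with pairwise inner product one, so they all equal one matrix $K$. Restrict to the range of $K$. Since $\mathrm{Tr}(P^i_+P^i_-)=0$, the ranges of $P^i_+$ and $P^i_-$ are orthogonal complements. Let $X_i$ act on them by $+1$ and $-1$ respectively. Then $KX_i=X_iK=P^i_+-P^i_-$, and these matrices have Gram matrix $E$. Hence $d(E)\le\text{cpsd-rank}(P_E)$.

Finally, given a factorization, replace $X_i$ by $X_i\oplus(-X_i)$ and $K$ by $(K\oplus K)/\sqrt2$. Then $\mathrm{Tr}(K^2X_i)=0$, and the positive semidefinite matrices $K(I\pm X_i)/2$ have Gram matrix $P_E$. ∎

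### A.2 Proof of Lemma 4.1

The rational map $S\mapsto B(Se_{11}S^{-1},Se_{22}S^{-1})$ vanishes on the unitary group, which is Zariski dense in $GL_3(\mathbb C)$. So it vanishes identically. We claim that
$$B(fx^{\mathsf T},gy^{\mathsf T})=0\quad\text{whenever}\quad x^{\mathsf T}g=y^{\mathsf T}f=0.$$
If also $x^{\mathsf T}f=y^{\mathsf T}g=1$, take $S$ with columns $f,g,h$, where $h\neq0$ and $x^{\mathsf T}h=y^{\mathsf T}h=0$. By scaling, the claim holds whenever $(x^{\mathsf T}f)(y^{\mathsf T}g)\ne0$. Such points are dense in the variety $x^{\mathsf T}g=y^{\mathsf T}f=0$, because it is a product of two irreducible quadrics. This proves the claim.

Define a bilinear map by $\tilde B(fy^{\mathsf T},gx^{\mathsf T})=B(fx^{\mathsf T},gy^{\mathsf T})$. Traceless rank-one matrices span the traceless matrices, so $\tilde B(Y,Z)=0$ when $Y$ and $Z$ are both traceless. Separating the scalar parts gives linear maps $\alpha,\beta$ with
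$$\tilde B(Y,Z)=\mathrm{Tr}(Z)\,\alpha(Y)+\mathrm{Tr}(Y)\,\beta(Z).$$
For $a=fx^{\mathsf T}$, $b=gy^{\mathsf T}$, $Y=fy^{\mathsf T}$ and $Z=gx^{\mathsf T}$, we have $\mathrm{Tr}(Z)Y=ab$ and $\mathrm{Tr}(Y)Z=ba$. The lemma follows by bilinearity. ∎
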